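# Policy Learning Is No Harder than Value Estimation for Robust Markov Decision Processes with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on a simulator has to survive the mismatch between the simulator and the real system. When the mismatch obeys a general constraint, which may couple all state-action pairs, there is no Bellman equation, and the known general guarantee uses enough samples to learn the whole transition kernel. We show that this is needed only when estimating a single value is already that hard. For **every** Lipschitz constraint and every policy class, a near-optimal robust policy can be learned with essentially as few samples as it takes to estimate the optimal robust value or the robust value of one fixed policy, whichever is harder. The overhead is polynomial in the horizon, the Lipschitz constant and the inverse accuracy, and only polylogarithmic in the numbers of states and actions. Up to such factors, this characterizes the per-pair sample complexity of learning and evaluating policies under each constraint. Solving the empirical model can miss the bound by a factor linear in the number of states, so we give the solver one draw from a tempered posterior instead. The analysis rests on a new coupling that is accurate at all state-action pairs simultaneously. The results are statistical and make no claim about running time.

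## 1 Introduction

Reinforcement learning agents are often trained on a simulator that only approximates the system where they will be deployed. A robust Markov decision process (RMDP) describes this gap by a set of possible test environments and asks for the policy with the best worst-case return (Iyengar 2005; Nilim and El Ghaoui 2005).

Li et al. (2022) studied a very general version of the problem. The simulator is a generative model with an unknown kernel $P$. The test kernel lies in a set $\mathcal C(P)$, where the constraint $\mathcal C$ is arbitrary apart from a Lipschitz condition with constant $\lambda$. They give the empirical kernel to a black-box solver and prove that
$$\widetilde O\big((1+\lambda)^2DH^4/\epsilon^2\big)$$
samples per state-action pair suffice, where $H$ is the horizon and $D$ is the number of states in a layer. The factor $D$ is the cost of learning the entire kernel. They leave open how the true sample complexity depends on the constraint.

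Later work removed this factor for particular rectangular constraints, such as total variation and $\chi^2$ balls (Shi et al. 2023). The central obstacle is that the learned policy depends on the data, and those proofs overcome it through the robust Bellman equation. A general constraint has no such equation. Tight bounds for broad families of uncertainty sets are listed as open by Chi, Chen and Wei (2025).

Estimating a value looks like a far easier task, because the target is one number fixed before any data are drawn. We prove that the two tasks have the same dependence on the size of the problem.

**Our Contributions.** Let $L=(1+\lambda)H^2$.

1. Suppose that $n$ samples per pair make the plug-in estimate accurate for the optimal value, and separately for each fixed policy. Then a near-optimal policy can be learned from $\widetilde O\big((n+L/\epsilon)(L/\epsilon)^3\big)$ samples per pair, with one call to any solver (Theorem 1). This is the main result. It assumes no rectangularity, convexity, equilibrium or uniform convergence over policies.
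2. With a moment-matching argument, the reduction extends to arbitrary estimators. It then characterizes the sample complexity of every Lipschitz constraint (Corollary 3).
3. We obtain bounds that are nearly linear in the number of state-action pairs for two classes of non-rectangular constraints (Section 4).

## 2 Problem Formulation

### 2.1 Markov Decision Process

We use the layered finite-horizon model of Li et al. (2022). There are $S$ states in $H$ layers, at most $D$ states per layer, $A$ actions, an initial state $s_0$, and known rewards in $[0,1]$.

We call a state-action pair a *row* and index rows by $i\in[R]$, where $2\le R\le SA$. Row $i$ has a successor set $\Omega_i$ with $|\Omega_i|\le D$. A *model* is a tuple $P=(P_i)_{i\in[R]}$ of distributions on these sets, and $\mathcal P$ is the set of all models. We write
$$pf=\sum_xp(x)f(x),\qquad d(P,P')=\max_i\|P_i-P'_i\|_{TV}.$$
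The notation $X\sim P^n$ means an array of independent samples, $n$ from each row. Its empirical model is $\widehat X$. All sample sizes are counted per row.

### 2.2 Robust Markov Decision Process

A known constraint $\mathcal C$ maps each $P\in\mathcal P$ to a nonempty set of test models. Fix any policy class $\Pi$, deterministic or randomized, Markov or history-dependent. Let $v^\pi(P')$ be the expected return of $\pi$ in the model $P'$, and define
$$V^\pi(P)=\inf_{P'\in\mathcal C(P)}v^\pi(P'),\qquad V^*(P)=\sup_{\pi\in\Pi}V^\pi(P),\qquad Err_P(\pi)=V^*(P)-V^\pi(P).$$
A *solver* $\mathcal O$ maps a model $Q$ to a maximizer of $V^\pi(Q)$. If it returns only an $\epsilon'$-maximizer, our policy guarantees worsen by $\epsilon'$.

**Assumption 1.** For some $L\ge H$, we have $|V^\pi(P)-V^\pi(P')|\le L\,d(P,P')$ for all $\pi$, $P$ and $P'$.

The same bound then holds for $V^*$. The condition of Li et al. implies Assumption 1 with $L=(1+\lambda)H^2$. Indeed, it places each model of $\mathcal C(P)$ within distance $(1+\lambda)d(P,P')$ of a model of $\mathcal C(P')$, and coupling trajectories shows that $v^\pi$ is $H^2$-Lipschitz.

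Let $\mathcal F=\{V^*\}\cup\{V^\pi:\pi\in\Pi\}$. An *$(\epsilon,\delta)$-estimator* of $F\in\mathcal F$ returns a number within $\epsilon$ of $F(P)$ with probability at least $1-\delta$, for every $P\in\mathcal P$. An *$(\epsilon,\delta)$-learner* returns a policy with $Err_P\le\epsilon$ in the same sense.

**Definition 1.** A sample size $n$ is *$(\epsilon,\delta)$-accurate* if
$$\mathbb P_{X\sim P^n}\big(|F(\widehat X)-F(P)|>\epsilon\big)\le\delta\qquad\text{for each }F\in\mathcal F\text{ and each }P\in\mathcal P.$$

The definition treats one functional at a time. It says nothing about a policy chosen after seeing $X$.

### 2.3 A Simple Case for Intuition

Accurate values do not imply that solving the empirical model works. The following example adapts a known failure of empirical risk minimization (Shalev-Shwartz et al. 2010).

Take $H=3$, deterministic policies, and $0<\gamma\le\min(\epsilon,1/15)$. The state $s_0$ has one action. The second layer has states $1,\dots,B$ and $\star$. The third has a winning state and a losing state, and the only reward is 1 for winning.

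Let $p$ be the simulator's row at $s_0$, with any mass on $\star$ moved to state 1. The set $\mathcal C(P)$ contains one model for each $z\in[0,1]^B$:

- From $s_0$, the agent reaches $\star$ with probability $\gamma$ and state $j$ with probability $q_j=(1-2\gamma)p_j+\gamma/B$.
- At state $j$, a safe action wins with probability $1/2$ and a risky action wins with probability $1-z_j$.
- At $\star$, the agent wins with probability $\sum_jz_j/B$.

A policy that is risky on the set $T$ has robust value $\frac12\sum_{j\notin T}q_j+\gamma|T|/B$, which is affine in $p$. The optimal value $\sum_j\max(q_j/2,\gamma/B)$ always lies in $[(1-\gamma)/2,1/2]$. Hence every $n\ge\epsilon^{-2}\ln(2/\delta)$ is $(\epsilon,\delta)$-accurate.

Now let $p$ be uniform and draw at most $B/2$ samples. In the empirical model, the risky action is strictly better at every unseen state. Each such choice really loses $(1-3\gamma)/(2B)$. Every exact solver therefore returns a policy with error at least $1/5$, with probability one.

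## 3 Methodology

### 3.1 A Surrogate for the Simulator

With far fewer than $D$ samples per row, we cannot find a model close to $P$. We look for a model $Q$ with a weaker property. To an observer who knows $Q$ and holds a prior on $P$, fresh samples from $P$ should look like samples from $Q$, up to changing a small fraction of the entries in each row.

Any value that the plug-in method estimates accurately must then be nearly the same at $P$ and at $Q$. This includes the value of the policy $\mathcal O(Q)$, which is fixed once $Q$ is given.

The fraction of changed entries has to be small in **every** row. An average over rows would not do, because either the policy or the perturbation may send all trajectories through one exceptional row.

### 3.2 Method for General Constraints

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and set
$$\eta=\frac{\epsilon}{12L},\qquad M=\Big\lceil\frac{2D}{\eta^2}\Big\rceil,\qquad\beta=\frac{\eta}{2\ln M}.$$
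Let $\mathcal G$ be the finite set of models whose entries are positive multiples of $1/M$. For a data array $Z$ and a distribution $\rho$ on $\mathcal G$, define
$$\ell_Q(Z)=\prod_{i,t}Q_i(Z_{it})^\beta,\qquad\ell_\rho=\sum_{Q\in\mathcal G}\rho(Q)\ell_Q,\qquad W_\rho(Q\mid Z)=\frac{\rho(Q)\ell_Q(Z)}{\ell_\rho(Z)}.$$

> **Algorithm 1: Solving a surrogate model**
> 1. Draw a prior $\rho$ from a fixed law.
> 2. Query every row $N$ times to obtain $Z$.
> 3. Draw $Q\sim W_\rho(\cdot\mid Z)$.
> 4. Output $\widehat\pi=\mathcal O(Q)$.

The law of $\rho$ may depend on the known problem data and on the solver, but not on $P$ or the samples.

### 3.3 Theoretical Analysis

Given $n$, put
$$w=\lceil\log_2R\rceil+1,\qquad K=4w^2,\qquad\kappa=K\ln(8RD^n)+\ln(8Rn^2/\delta).\tag{1}$$

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge\eta^{-1}\ln(2R/\delta)$ is $(\epsilon,\delta)$-accurate. Let*
$$N=\Big\lceil\frac{\kappa}{\beta\eta^2}\Big\rceil=O\Big(\frac n{\eta^3}\ln^4\frac{SA}\eta\Big).$$
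*For every solver, there is a finitely supported law of $\rho$ for which Algorithm 1 is a $(5\epsilon,5\delta)$-learner.*

*Proof.* The argument has three steps, and the two lemmas are proved in Appendix A. We first let $P$ be drawn from an arbitrary finitely supported distribution $\mu$.

**Step 1: the surrogate leaves nothing easy to predict.** Call a random model $P$ *spread around $Q$* if, for every nonempty $J\subseteq[R]$ and all fixed functions $f_i:\Omega_i\to[0,1]$,
$$\mathbb P\big((P_i-Q_i)f_i>3\eta\text{ for all }i\in J\big)\le2e^{-\kappa|J|}.\tag{2}$$

**Lemma 1.** *There is a prior $\rho$ such that, if $P\sim\mu$, $Z\sim P^N$ and $Q\sim W_\rho(\cdot\mid Z)$, then the conditional law of $P$ given $Q$ is spread around $Q$.*

**Step 2: spread models can be imitated in every row.** The rows of a spread model may be strongly dependent. For instance, samples from the other rows may determine a given row completely. The next lemma holds regardless.

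**Lemma 2.** *Let $P$ be finitely supported and spread around $Q$. There is a joint law of $(P,X,Y)$ such that $X\sim P^n$ given $P$, $Y\sim Q^n$, and*
$$\mathbb P\big(d(\widehat X,\widehat Y)>6\eta\big)\le\delta.$$

**Step 3: comparing values and removing $\mu$.** Use the prior of Lemma 1, condition on $Q$, and apply Lemma 2. The policy $\pi=\mathcal O(Q)$ is now fixed. For $F\in\{V^*,V^\pi\}$,
$$|F(P)-F(Q)|\le|F(P)-F(\widehat X)|+L\,d(\widehat X,\widehat Y)+|F(\widehat Y)-F(Q)|.$$
Apply Definition 1 four times and Lemma 2 once. With probability at least $1-5\delta$, the right side is at most $2\epsilon+6L\eta=5\epsilon/2$ for both functionals. Since $V^*(Q)=V^\pi(Q)$, this gives $Err_P(\pi)\le5\epsilon$.

For a channel $W$ from data arrays to $\mathcal G$, let $e(P,W)$ be the probability that $Err_P(\mathcal O(Q))>5\epsilon$. This is linear in $W$. The convex hull $\mathcal W$ of the channels $W_\rho$ is compact and finite-dimensional.

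We have shown that $\min_{W\in\mathcal W}\mathbb E_{P\sim\mu}\,e(P,W)\le5\delta$ for every finitely supported $\mu$. By the minimax theorem, any finitely many of the closed sets $\{W\in\mathcal W:e(P,W)\le5\delta\}$ have a common point. By compactness, all of them do. Such a point is a finite mixture of channels $W_\rho$, and it defines the law of $\rho$. ∎

The hypothesis of Theorem 1 concerns plug-in estimates. The classical moment-matching technique shows that this is no real restriction. The proof is in Appendix B.

**Theorem 2.** *Suppose Assumption 1 holds and every $F\in\mathcal F$ has an $(\epsilon,\delta)$-estimator using at most $m\ge1$ samples per row. Let $\Lambda=\ln(Rm/(\eta\delta))$. For an absolute constant $C$, every*
$$n\ge\frac{C\Lambda}\eta\Big(m+\frac{\Lambda^2}\eta\Big)$$
*is $(3\epsilon,3\delta)$-accurate.*

Let $N^*(\epsilon,\delta)$ be the least positive sample size at which there are both an $(\epsilon,\delta)$-learner and an $(\epsilon,\delta)$-estimator of each $V^\pi$. This is the cost of learning and evaluating policies with the best possible algorithms. Let $n^*(\epsilon,\delta)$ be the least size from which all sample sizes are $(\epsilon,\delta)$-accurate. This quantity involves no choice of algorithm. From now on, $\widetilde O$ hides powers of $\ln(SA/(\eta\delta))$.

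**Corollary 3.** *Under Assumption 1, the following hold.*

*(a) If every $F\in\mathcal F$ has an $(\epsilon,\delta)$-estimator with $m$ samples per row, then there is a $(15\epsilon,15\delta)$-learner with $\widetilde O\big(\eta^{-4}(m+\eta^{-1})\big)$ samples per row.*

*(b) The two complexities satisfy*
$$N^*(5\epsilon,5\delta)=\widetilde O\Big(\frac{n^*(\epsilon,\delta)+\eta^{-1}}{\eta^3}\Big),\qquad n^*(6\epsilon,6\delta)=\widetilde O\Big(\frac{N^*(\epsilon,\delta)+\eta^{-1}}{\eta}\Big).$$

*Proof.* Statements with accuracy at least $H$ or failure probability at least 1 are trivial. Moreover, $O(\eta^{-2}(D+\ln(R/\delta)))$ samples estimate all rows within $\eta$ and so solve every task above. We may therefore absorb $\ln m$ into $\widetilde O$.

Part (a) is Theorem 2 followed by Theorem 1. The first bound in (b) is Theorem 1, with plug-in evaluation. For the second bound, run a learner and evaluate its output on fresh data. This is a $(2\epsilon,2\delta)$-estimator of $V^*$ with $2N^*(\epsilon,\delta)$ samples, so Theorem 2 applies. ∎

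In particular, a family of RMDPs can be learned and evaluated with $\mathrm{poly}(L/\epsilon,\ln(SA/\delta))$ samples per pair **if and only if** its plug-in values converge at such a rate.

## 4 Cases and Extensions

Theorem 1 reduces an upper bound for learning to concentration estimates for quantities fixed in advance. In both cases below, one hidden parameter perturbs all rows together. The proofs are in Appendix C.

### 4.1 Shared Perturbations with an Equilibrium

Suppose the test environment passes the simulated next state through a known stochastic matrix $G_{\theta,i}$. Thus $P^\theta_i=P_iG_{\theta,i}$ and $\mathcal C(P)=\{P^\theta:\theta\in\Theta\}$. Let $\Pi$ be the class of deterministic or of randomized Markov policies.

Li et al. assume that the game between the agent and the perturbation has a Nash equilibrium. This implies
$$V^*(P)=\inf_{\theta}\max_\pi v^\pi(P^\theta).\tag{3}$$
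Let $\mathcal N$ be the size of an $\epsilon/(3H^2)$-net of $\Theta$, where distance is the largest total variation distance between corresponding rows of the matrices.

**Corollary 4.** *If (3) holds for all $P$, there is a $(5\epsilon,5\delta)$-learner using $\widetilde O\big(SAH^{10}(1+\ln\mathcal N)/\epsilon^5\big)$ samples in total.*

The entropy of the perturbation family thus takes the place of the factor $D$.

### 4.2 Shared Likelihood-Ratio Perturbations

Let $\Theta$ be finite and let $g_{\theta,i}:\Omega_i\to[1,\Gamma]$ be arbitrary known weights. Put $P^\theta_i(x)\propto P_i(x)g_{\theta,i}(x)$ and $\mathcal C(P)=\{P^\theta:\theta\in\Theta\}$. Let $\Pi$ contain all randomized history-dependent policies, so that the agent may infer $\theta$ during deployment. We do not assume (3).

**Corollary 5.** *There is a $(5\epsilon,5\delta)$-learner using $\widetilde O\big(SA\,\Gamma^5H^{10}(H+\ln|\Theta|)/\epsilon^5\big)$ samples in total.*

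### 4.3 Extension to Partial Observability and Discounting

The proofs of Theorems 1 and 2 use only the product structure of $\mathcal P$ and Assumption 1. They therefore cover robust partially observable MDPs whose simulator can be queried at latent states: treat each emission law as another row, and let $\Pi$ be the observation-based policies. They also cover discounted RMDPs with Lipschitz values.

## 5 Discussions

**The role of evaluation:** No characterization by values can hold for learning alone. With a single policy, learning is free however hard evaluation is. Evaluation is, however, implied by a mild form of learning. An agent that can choose between a given policy and a fallback of known value can evaluate that policy by trying a grid of fallback values.

**Horizon and accuracy:** We do not claim that the powers of $L/\epsilon$ are optimal. Theorem 1 improves on the bound of Li et al. when $n\ll\eta D$, up to logarithms, which is the regime of large state spaces. For rectangular divergence balls, specialized analyses give better rates in $H$ and $\epsilon$.

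**Sampling model:** The estimators in Theorem 2 may be adaptive, but their cost is the largest number of samples taken from one row. We do not characterize the total cost of uneven allocations.

**Computation:** The prior comes from a minimax argument, and we give no efficient way to construct it or to sample the posterior. For general constraints, even evaluating a policy in a known model is NP-hard (Wiesemann, Kuhn and Rustem 2013).

## 6 Related Work

Sample complexity for rectangular RMDPs has been studied by Yang, Zhang and Zhang (2022) and Shi et al. (2023), and recently by Wang et al. (2026) and Yang, Chen and Chi (2026). The dependence between policy and data is usually handled through Bellman recursions, as in the leave-one-out method of Agarwal, Kakade and Yang (2020). For arbitrary Lipschitz constraints, the closest result we know of is that of Li et al. (2022).

Vadhan (2017) and Kothari and Livni (2018) reduce Boolean learning to refutation. The latter turn an $m$-sample refuter into an $O(m^3/\epsilon^2)$-sample learner. Their reduction is computationally efficient, and it concerns one distribution and a linear objective. Kong, Valiant and Brunskill (2020) show that in Gaussian linear bandits the optimal value can be estimated with about $\sqrt d$ samples per arm, where $d$ is the dimension. Corollary 3 rules out such polynomial gaps between estimation and learning for Lipschitz problems in which the estimators must work on all models. Bastani, Bastani and Chen (2026) study related gaps for treatment policies.

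Several ingredients of our proof are borrowed:

- The tempered posterior is an exponential mechanism (McSherry and Talwar 2007), and its stability is used as in Dwork et al. (2015).
- Working through a surrogate distribution follows Hardt and Rothblum (2010) and Feldman (2017).
- Lemma 1 starts from the optimality condition for mixture likelihoods (Lindsay 1983).
- Condition (2) is modeled on spread measures (Alweiss et al. 2021).
- Sample-by-sample coupling goes back to Marton (1986).
- Theorem 2 adapts moment matching (Valiant 2011; Wu and Yang 2016), which Niles-Weed and Rigollet (2022) used in a similar spirit for Wasserstein distances.

Decompositions into nearly product measures (Raghavendra and Tan 2012; Austin 2020) control an average over coordinates. The new step here is control of the maximum over rows, through Lemmas 2 and 3. The potential in Lemma 3 is inspired by density-restoring arguments (Göös, Pitassi and Watson 2017), and its round-robin schedule by deamortized data structures.

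## 7 Conclusion

Under any Lipschitz model mismatch, finding a robust policy costs no more samples than estimating individual robust values, up to factors polynomial in $L/\epsilon$ and polylogarithmic in the size of the MDP. Whether a constraint forces an agent to learn the whole simulator can therefore be decided by studying plug-in values alone. The optimal dependence on $L/\epsilon$ and the existence of an oracle-efficient reduction remain open.

## Appendix A: Proofs for Lemmas

### A.1 Proof for Lemma 1

**Step 1: the prior.** Let $\rho$ maximize $\mathbb E\ln\ell_\rho(Z)$, where $P\sim\mu$ and $Z\sim P^N$. Differentiating toward the point mass at $Q'$ gives
$$\mathbb E\big[\ell_{Q'}(Z)/\ell_\rho(Z)\big]\le1\qquad\text{for all }Q'\in\mathcal G.$$
The $\rho$-average of the left side equals 1, so equality holds on the support of $\rho$. Hence $Q$ has marginal law $\rho$. Given $Q$, the array $Z$ has density $\ell_Q/\ell_\rho$ with respect to its marginal law. It follows that
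$$\mathbb E\big[\ell_{Q'}(Z)/\ell_Q(Z)\,\big|\,Q\big]\le1\qquad\text{for all }Q'\in\mathcal G.\tag{4}$$

**Step 2: the empirical model.** Any distribution $q$ on $\Omega_i$ can be rounded to a grid distribution that is at least $e^{-\eta^2}q$ pointwise. To do so, give $x$ the mass $(\lfloor(M-D)q(x)\rfloor+1)/M$ and add the remaining mass to any one point. The result is at least $(1-D/M)q$, and $1-D/M\ge1-\eta^2/2\ge e^{-\eta^2}$.

Fix $Q$, $J$ and $(f_i)_{i\in J}$. For $i\in J$, let $Q'_i$ be the rounding of the distribution proportional to $Q_i(x)e^{4\eta f_i(x)}$. For other rows, let $Q'_i=Q_i$. Hoeffding's lemma gives $\ln(Q_ie^{4\eta f_i})\le4\eta Q_if_i+2\eta^2$, so
$$\ln\frac{Q'_i(x)}{Q_i(x)}\ge4\eta\big(f_i(x)-Q_if_i\big)-3\eta^2\qquad(i\in J).$$
Let $\mathcal E$ be the event that $(\widehat Z_i-Q_i)f_i\ge\eta$ for all $i\in J$. On $\mathcal E$ we have $\ln(\ell_{Q'}/\ell_Q)\ge\beta N\eta^2|J|\ge\kappa|J|$. By (4) and Markov's inequality,
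$$\mathbb P(\mathcal E\mid Q)\le e^{-\kappa|J|}.\tag{5}$$

**Step 3: the true model.** Changing one entry of $Z$ multiplies every $\ell_{Q'}$ by a factor in $[M^{-\beta},M^\beta]$. It therefore changes $W_\rho(Q\mid Z)$ by a factor of at most $M^{2\beta}=e^\eta$.

By Bayes' rule, given $P$, $Q$ and all other entries, the law of $Z_{it}$ is at least $e^{-\eta}P_i$ pointwise. By averaging, the same holds given $P$, $Q$ and only the earlier entries of row $i$. The conditional mean of $f_i(Z_{it})$ is then at least $P_if_i-\eta$. The Azuma–Hoeffding inequality and $N\eta^2\ge\kappa\ge\ln(8R)$ give
$$\mathbb P\big(\widehat Z_if_i\ge P_if_i-2\eta\text{ for all }i\in J\,\big|\,P,Q\big)\ge1-Re^{-2N\eta^2}\ge\tfrac12.$$
So whenever $P$ lies in the event of (2), the event $\mathcal E$ has conditional probability at least $1/2$. Together with (5), this proves (2). ∎

### A.2 A Scheduling Lemma

We will couple the samples one row at a time. In a fixed order, earlier rows might reveal too much about a later one. The next lemma lets us read each row before that can happen.

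Consider the tree of all ways to read the data. A node is a sequence $((i_1,x_1),\dots,(i_r,x_r))$ of distinct rows with blocks $x_t\in\Omega_{i_t}^n$. An edge reads one more row together with its block. A *rule* chooses an unread row at every non-leaf node.

Suppose some edges are *marked*. A *subtree at $h$* is a union of downward paths starting at the node $h$, possibly empty. For a subtree $T$, let $|T|$ be its number of edges, and let $J(T)$ be the set of rows read by its marked edges.

**Lemma 3.** *If $|T|\ge K|J(T)|$ for every subtree at the root, then some rule never traverses a marked edge, whichever blocks are returned.*

*Proof.* For each level $j=0,\dots,w-1$, put $c_j=4w(j+1)\le K$ and
$$\phi_j(h)=\max_{T\text{ at }h}\big(c_j|J(T)|-|T|\big)\ge0.$$
By hypothesis, every $\phi_j$ vanishes at the root. Let $T$ attain $\phi_j(h)$, and let $h'$ lie $t$ edges below $h$. We use three facts.

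- **(a)** $\phi_j(h')\le\phi_j(h)+t$. To see this, attach the path from $h$ to $h'$ to a maximizer $T'$ at $h'$.
- **(b)** If all rows of $J(T)$ have been read at $h'$, then $\phi_j(h')\le t$. In this case $J(T)$ and $J(T')$ are disjoint. The union of $T$, the path and $T'$ then shows that $\phi_j(h)\ge\phi_j(h)+\phi_j(h')-t$.
- **(c)** If $j<w-1$, then $4w|J(T)|\le\phi_{j+1}(h)$. This follows by using $T$ in the definition of $\phi_{j+1}(h)$.

The rule gives its steps to the $w$ levels in cyclic order, and each step reads one row. Level $j$ divides time into consecutive periods of $w2^j$ steps, so it owns $2^j$ steps in each period. At the start of a period, it picks a maximizer $T$ for $\phi_j$ at the current node and takes $J(T)$ as its list. On each of its steps it reads an unread row of the list, or any unread row if none is left.

We show by downward induction on $j$ that every list of level $j$ has at most $2^j$ rows, and that $\phi_j\le2w2^j$ at every visited node.

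The bound on lists holds at the top level because $2^{w-1}\ge R$. Suppose it holds at level $j$. Then each list is finished within its period. By (b), $\phi_j\le w2^j$ at the start of every period after the first, and $\phi_j=0$ at the start of the first. By (a), $\phi_j\le2w2^j$ at all times. If $j\ge1$, then (c) shows that every list of level $j-1$ has at most $2^{j-1}$ rows. This completes the induction.

In particular, $\phi_0\le2w$ at every visited node. A marked edge leaving such a node would give $\phi_0\ge c_0-1=4w-1>2w$, so there is none. ∎

### A.3 Proof for Lemma 2

A *schedule* assigns a rule to each model in the support of $P$. To run it, draw $P$ and $X\sim P^n$, and read $X$ according to the rule assigned to $P$. Within a row, read the samples one at a time.

A *position* $u$ is the record just before a sample is read. It consists of a node, the chosen row $i(u)$, and the samples already read from that row. It does not include $P$. Each edge passes through $n$ positions, and each run visits $Rn$ of them.

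**Step 1: a schedule against a fixed tester.** A *tester* assigns to each position a number $a_u\in[0,1]$ and a function $g_u:\Omega_{i(u)}\to[0,a_u]$. Its payoff against a schedule is
$$\Phi=\mathbb E\sum_{u\text{ visited}}\big[(P_{i(u)}-Q_{i(u)})g_u-3\eta a_u\big].$$
Fix a tester. For each value of $P$, mark the edges that pass through a position with a positive summand. At such a position, the function $f_u=g_u/a_u$ takes values in $[0,1]$ and satisfies $(P_{i(u)}-Q_{i(u)})f_u>3\eta$.

Call $P$ *bad* if its marking violates the hypothesis of Lemma 3. Assign the rule of that lemma to every model that is not bad, and any rule to the others. Each summand is at most 1, so $\Phi\le Rn\,\mathbb P(P\text{ is bad})$.

A bad model has, for some $r\ge1$, a witness consisting of:

- a subtree at the root with fewer than $Kr$ edges;
- $r$ of its edges, which read distinct rows;
- one position on each of these edges, at which the summand is positive.

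Each node has at most $\Delta=RD^n$ children. A depth-first traversal encodes a subtree with $t$ edges by $2t$ up or down moves and $t$ child labels, so there are at most $(4\Delta)^t$ such subtrees. The number of possible witnesses is therefore at most $(4\Delta)^{Kr}\,2^{Kr}\,n^r$.

A possible witness specifies fixed functions $f_u$ on $r$ distinct rows. By (2), it is valid with probability at most $2e^{-\kappa r}$. The choice of $\kappa$ in (1) gives
$$\mathbb P(P\text{ is bad})\le2\sum_{r\ge1}\big(n(8\Delta)^Ke^{-\kappa}\big)^r=2\sum_{r\ge1}\Big(\frac\delta{8Rn}\Big)^r\le\frac\delta{2Rn}.$$
Thus every tester admits a schedule with $\Phi\le\delta/2$.

**Step 2: one schedule against all testers.** There are finitely many schedules, the testers form a polytope, and $\Phi$ is linear in the tester. By the minimax theorem, some random schedule, drawn independently of $(P,X)$, has $\Phi\le\delta/2$ against every tester. Fix it.

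For each position visited with positive probability, put
$$\bar P_u=\mathbb E[P_{i(u)}\mid u\text{ visited}],\qquad e_u=\|\bar P_u-Q_{i(u)}\|_{TV}.$$
Whether $u$ is visited depends only on $P$, the schedule and the entries of $X$ recorded in $u$. Given these, the next sample has law $P_{i(u)}$. Given only the record $u$, it therefore has law $\bar P_u$.

Consider the tester with $a_u=1$ and $g_u=\mathbb I[\bar P_u>Q_{i(u)}]$ when $e_u>3\eta$, and with $a_u=0$ otherwise. Its payoff shows that
$$\mathbb E\sum_{u\text{ visited}}(e_u-3\eta)_+\le\delta/2.\tag{6}$$

**Step 3: the coupling.** Generate the record sequentially from its marginal law, without drawing $P$. At each node, choose the next row with its conditional probability given that node. At each position $u$, draw a fresh uniform variable $U\in[0,1]$ and a pair $(x,y)$ from a maximal coupling of $\bar P_u$ and $Q_{i(u)}$, arranged so that $x\ne y$ exactly when $U<e_u$. Append $x$ to the record, and store $x$, $y$ and $U$ in the current cell of three arrays.

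The first array has the marginal law of $X$, so we may draw $P$ from its conditional law given $X$. Given the entire past, $y$ has law $Q_{i(u)}$ and $U$ is uniform. Filling an array with fresh draws, in an order determined by the past, produces independent entries. Hence the second array $Y$ has law $Q^n$, and the third consists of independent uniform variables.

By (6), the probability that some position has $3\eta\le U<e_u$ is at most $\delta/2$. Outside this event, a mismatch requires $U<3\eta$. By the Chernoff bound, a given row has more than $6\eta n$ such cells with probability at most $e^{-\eta n}\le\delta/(2R)$. So with probability at least $1-\delta$, the arrays $X$ and $Y$ differ in at most $6\eta n$ cells of every row, and then $d(\widehat X,\widehat Y)\le6\eta$. ∎

## Appendix B: Proof for Theorem 2

Fix $F\in\mathcal F$ and $P$. We build a random model near $P$ and another near $\widehat X$, where $X\sim P^n$, such that $m$ samples per row cannot tell them apart. Set
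$$k=\lceil C_0\Lambda\rceil,\qquad m'=4m+k^2/\eta,\qquad b=k/(4em'),$$
where the absolute constant $C_0$ is large enough that $(5+2m')2^{-k}\le\delta/R$. For $C$ large, the hypothesis gives $n\ge4em'k/\eta$. Equivalently $k^2/(bn)\le\eta$, and in particular $1/n\le b$.

**Step 1: matching moments.** The Markov brothers' inequality states that $\|g'\|_\infty\le(2k^2/b)\|g\|_\infty$ on $[0,b]$ for polynomials of degree at most $k$. On these polynomials, the functional $g\mapsto g(1/n)-g(0)$ therefore has norm at most $2\eta$.

By finite-dimensional duality, it is represented by a finitely supported signed measure $\alpha-\alpha'$ on $[0,b]$, where $\alpha,\alpha'\ge0$ have combined mass at most $2\eta$. Taking $g=1$ shows that their masses are equal, so each is at most $\eta$. Thus
$$\nu=\delta_0+\alpha\qquad\text{and}\qquad\nu'=\delta_{1/n}+\alpha'$$
have the same moments of orders $0,\dots,k$.

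**Step 2: the two models.** Treat the rows independently, and write $p=P_i$. For a finitely supported measure $\omega\ge0$ on $[0,b]$, define a random measure on $\Omega_i$ by
$$\Xi_\omega=\omega(\{0\})\,p+\sum_{t>0}t\,\Pi_t,$$
where the $\Pi_t$ are independent Poisson point measures with intensities $\omega(\{t\})p/t$. Then $\Xi_\nu=p+\Xi_\alpha$, and we may take $\Xi_{\nu'}=\Xi_{\delta_{1/n}}+\Xi_{\alpha'}$ with independent summands. Let $P'_i$ and $P''_i$ be the normalizations of $\Xi_\nu$ and $\Xi_{\nu'}$, with an arbitrary choice if the mass is zero.

Write $|\cdot|$ for total mass. Since $e^s-1\le2s$ on $[0,1]$, we have $\mathbb E\exp(|\Xi_\alpha|/b)\le e^{2\eta/b}$. Also $bk\le\eta$. Hence $|\Xi_\alpha|\le3\eta$ except with probability $e^{-k}$, and likewise for $\alpha'$.

The measure $\Xi_{\delta_{1/n}}$ puts mass $1/n$ on each of the first $n'\sim\mathrm{Poisson}(n)$ terms of an i.i.d. sequence from $p$. Let row $i$ of $X$ be the first $n$ terms. Then $\|\Xi_{\delta_{1/n}}-\widehat X_i\|_1=|n'-n|/n$. This is at most $\eta$ except with probability $2e^{-n\eta^2/3}\le2e^{-k}$.

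For a nonzero measure $\xi\ge0$ and a distribution $q$, we have $\|\xi/|\xi|-q\|_{TV}\le\|\xi-q\|_1$. So, except with probability $4e^{-k}$,
$$\|P'_i-P_i\|_{TV}\le3\eta,\qquad\|P''_i-\widehat X_i\|_{TV}\le4\eta.\tag{7}$$

**Step 3: the observations.** Given $\Xi_\omega$, observe a Poisson point measure of intensity $m'\Xi_\omega$. Each atom of weight $t$ produces a cluster of $\mathrm{Poisson}(m't)$ identical points, and the term $\omega(\{0\})p$ produces single points. The numbers of clusters of size $j\ge1$ at $x$ are independent Poisson variables with means $p(x)c_j(\omega)$, where
$$c_j(\omega)=\int m'e^{-m't}\frac{(m't)^{j-1}}{j!}\,\omega(dt).$$
Expand the integrands in powers of $t$. The absolute values of the coefficients of $t^r$, summed over $j$, total at most $m'(2m')^r/r!$. The terms with $r\le k$ agree for $\nu$ and $\nu'$, and both measures have mass at most 2. Using $r!\ge(r/e)^r$, we get
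$$\sum_j|c_j(\nu)-c_j(\nu')|\le2m'\sum_{r>k}\frac{(2m'b)^r}{r!}\le2m'2^{-k}.$$
The two experiments can therefore be coupled so that their observations agree except with probability $2m'2^{-k}$. Since $|\Xi_\nu|\ge1$, the first experiment observes at least $m$ points except with probability $e^{-m'/8}\le e^{-k}$.

**Step 4: running the estimator.** In each experiment, list the observed points of each row in random order and keep the first $m$, adding fresh draws if there are too few. Given the random measures, these are i.i.d. samples from $P'$ in the first experiment and from $P''$ in the second. Run the estimator on both, with the same ordering and internal randomness.

By the choice of $k$ and a union bound over rows, with probability at least $1-\delta$ the two outputs agree and (7) holds in every row. Each run errs with probability at most $\delta$. So with probability at least $1-3\delta$, we have $|F(P')-F(P'')|\le2\epsilon$ and
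$$|F(P)-F(\widehat X)|\le2\epsilon+7L\eta\le3\epsilon.\qquad∎$$

## Appendix C: Proofs for the Cases

Fix $P$ and let $\widehat P$ be the empirical model of $n$ samples per row. In each case we find an accurate $n$ and apply Theorem 1.

### C.1 Proof for Corollary 4

Stochastic matrices contract total variation, so we may take $L=H^2$.

For $\theta$ in the net, let $v_\theta$ be either the value function of a fixed policy in $P^\theta$ or the optimal value function of $P^\theta$. Neither depends on the data. Hoeffding's inequality gives
$$|(\widehat P_i-P_i)G_{\theta,i}v_\theta|\le\epsilon/(3H)$$
for all rows and net points, with probability at least $1-\delta$, once $n$ is a large constant times $H^4\epsilon^{-2}\ln(R\mathcal N/\delta)$. By backward induction, the corresponding values in $P^\theta$ and $\widehat P^\theta$ differ by at most $\epsilon/3$.

Both $V^\pi$ and, by (3), $V^*$ are infima of such values over $\Theta$. Restricting to the net changes each infimum by at most $\epsilon/3$. Hence $n$ is $(\epsilon,\delta)$-accurate. ∎

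### C.2 Proof for Corollary 5

Weighting and normalizing expands total variation by at most $2\Gamma$, so we may take $L=2\Gamma H^2$.

For a distribution $\nu$ on $\Theta$, write $v^\pi_\nu(P)=\sum_\theta\nu(\theta)v^\pi(P^\theta)$. Put $u_{\theta,i}=g_{\theta,i}/(P_ig_{\theta,i})\in(0,\Gamma]$. For a history $h$ ending with the choice of row $i$, let $\nu_h(\theta)$ be proportional to $\nu(\theta)$ times the product of the factors $u_{\theta,\cdot}$ over its past transitions. Let $u_h=\sum_\theta\nu_h(\theta)u_{\theta,i}$.

Along a trajectory, the product of the factors $u_h$ telescopes to $\sum_\theta\nu(\theta)\prod u_{\theta,\cdot}$. Thus $v^\pi_\nu(P)$ is the value of $\pi$ in the MDP on histories with transitions $P_i(x)u_h(x)$. In that MDP, let $v_h(x)\in[0,H]$ be the continuation value, either of a fixed policy or of optimal play.

Set $\zeta=\epsilon/(4H^2)$ and suppose that, for all $\theta$, $i$ and $h$,
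$$|\widehat P_iu_{\theta,i}-1|\le\zeta,\qquad|(\widehat P_i-P_i)(u_hv_h)|\le H\zeta.\tag{8}$$
Consider the auxiliary MDP on histories with transitions $\widehat P_i(x)u_h(x)/(\widehat P_iu_h)$. We compare it with two processes.

- Its one-step expectations of $v_h$ are within $2H\zeta$ of the true ones. By backward induction, its value is within $2H^2\zeta$ of the true value.
- Under any policy, it gives each trajectory at least $\big(\frac{1-\zeta}{1+\zeta}\big)^H\ge1-2H\zeta$ times its probability under the $\nu$-mixture of the models $\widehat P^\theta$. The two expected returns therefore differ by at most $2H^2\zeta$.

So (8) implies that $v^\pi_\nu$ for the fixed policy, or $\max_\pi v^\pi_\nu$ for optimal play, changes by at most $\epsilon$ from $P$ to $\widehat P$.

There are at most $HR^H$ histories. By Hoeffding's inequality, (8) holds for any $|\Theta|+1$ fixed choices of $\nu$ and $v$, with probability at least $1-\delta$, once $n$ is a large constant times
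$$\Gamma^2H^4\epsilon^{-2}\big(H\ln R+\ln(|\Theta|/\delta)\big).$$

Taking all point masses $\nu$ shows that $|V^\pi(\widehat P)-V^\pi(P)|\le\epsilon$ for a fixed $\pi$. With $\pi$ optimal for $P$, this gives $V^*(\widehat P)\ge V^*(P)-\epsilon$.

For the other direction, Kuhn's theorem identifies randomized history-dependent policies with mixtures of the finitely many deterministic ones. The minimax theorem then gives a $\nu$, depending only on $P$, with $\max_\pi v^\pi_\nu(P)=V^*(P)$. For this $\nu$,
$$V^*(\widehat P)\le\max_\pi v^\pi_\nu(\widehat P)\le V^*(P)+\epsilon.$$
Hence $n$ is $(\epsilon,\delta)$-accurate. ∎
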